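\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}

\title{Short proofs for two-sided fair ranking via score thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Do, Corbett-Davies, Atif and Usunier that the Frank-Wolfe direction for two-sided welfare is found by sorting once per user. We prove it with a single identity, which writes the advantage of sorted rankings over any competitor as a sum of non-negative terms. The identity applies the threshold argument of Neyman and Pearson at each rank. It needs no rearrangement inequality and no auxiliary lemma, and it also describes all optimal directions. We include self-contained proofs of their Lorenz efficiency guarantee and of their excess risk bound. For the latter, the shorter proof lowers the constant from $4$ to $1/\sqrt2$ in one-sided recommendation and to $2\sqrt2$ in reciprocal recommendation. Both constants are attained.
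\end{abstract}

\section{Introduction}

A recommender system distributes relevant content among users and exposure among item producers. Do et al.~\cite{do2021} balance the two by maximizing a concave welfare function of all utilities. This couples the rankings of all users. Their main theorem \cite[Theorem~1]{do2021} makes the problem tractable: the linear subproblem of the Frank-Wolfe algorithm \cite{fw} is solved by sorting adjusted scores separately for each user.

The existing proof goes through two lemmas. The first computes the gradient entry by entry. The second treats stochastic rankings as mixtures of permutations and invokes the rearrangement inequality \cite{hlp}, where the optimality of sorting is actually established. Describing the maximizers then requires the equality case of that inequality.

In this paper, we compare the sorted solution directly with a competitor, one cutoff at a time. Both put $r$ items in the top $r$ positions, so subtracting the $r$-th best score from all scores does not affect the comparison. After the subtraction, the sorted solution selects every item of positive score and no item of negative score, and nothing can do better. Summing over cutoffs completes the proof. The subtraction is an idea of Neyman and Pearson \cite{np}. Our contribution is to reduce the whole theorem to it, including randomization, ties, top-$K$ lists and the converse.

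Section~\ref{sec:framework} sets up the model and states the guarantees on welfare maximizers. Section~\ref{sec:fw} contains the main theorem and the identity. We compare proofs in Section~\ref{sec:comparison} and credit earlier work in Section~\ref{sec:related}. The complete proof of the main theorem is Appendix~\ref{app:main}.

\section{Two-sided welfare in rankings}\label{sec:framework}

\subsection{Formal framework}\label{sec:model}

\paragraph{Terminology and notation.}
We use the model of \cite{do2021} and write $[n]=\{1,\dots,n\}$. In \emph{one-sided} recommendation, the users $\cN$ and the items $\cI$ partition $[n]$. In \emph{reciprocal} recommendation, $\cN=\cI=[n]$. Let $m=|\cI|$. A ranking is a bijection $\sigma:\cI\to[m]$.

Each user $i$ receives a random ranking $\sigma_i$. The \emph{ranking tensor} has entries $P_{ijk}=\Pr(\sigma_i(j)=k)$, completed by zeros for $(i,j)\notin\cN\times\cI$, and $\cP$ is the set of such tensors. (Appendix~\ref{app:bistochastic} covers the alternative definition by bistochastic matrices.) The \emph{support} of $P_i$ is
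\[
\mathfrak S(P_i)=\{\sigma : P_{ij\sigma(j)}>0\text{ for all }j\in\cI\}.
\]
It contains every ranking that $i$ receives with positive probability. We write $\langle X\mid Y\rangle$ for the entrywise dot product and $\|X\|_F$ for the associated norm.

\paragraph{Utilities.}
Fix exposure weights $v_1\ge\dots\ge v_m\ge v_{m+1}=0$ and values $\mu\in\mathbb R_+^{n\times n}$. With $P_{ij}v=\sum_kP_{ijk}v_k$, the utility of $i\in[n]$ is
\begin{equation}\label{eq:utility}
u_i(P)=\sum_{j=1}^n\mu_{ij}(P_{ij}+P_{ji})v .
\end{equation}
This formula covers users and items in both settings. In the one-sided case, taking $\mu_{ji}=1$ for items $j$ and users $i$ makes the utility of an item equal to its exposure.

\subsection{Lorenz efficiency and excess risk}

Let $\psi(x,\alpha)$ be $x^\alpha$, $\log x$ or $-x^\alpha$ when $\alpha$ is respectively positive, zero or negative. For $\theta=(\lambda,\alpha_1,\alpha_2)$, the welfare of a profile $u$ is
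\[
W_\theta(u)=(1-\lambda)\sum_{i\in\cN}\psi(u_i,\alpha_1)+\lambda\sum_{j\in\cI}\psi(u_j,\alpha_2).
\]
A vector $y$ \emph{weakly Lorenz-dominates} $x$ if, for every $k$, the sum of its $k$ smallest entries is at least that of $x$. The dominance is strict if one of these inequalities is strict. A tensor is \emph{Lorenz-efficient} if no tensor weakly dominates it on both user and item utilities, and strictly on at least one side.

\begin{proposition}[{\cite[Proposition~1]{do2021}}]\label{prop:lorenz}
Let $0<\lambda<1$ and $\alpha_1,\alpha_2<1$. Every maximizer of $W_\theta(u(P))$ over $\cP$ is Lorenz-efficient.
\end{proposition}

The maximum is understood to be finite, since otherwise every tensor is a maximizer. Do et al.\ ensure this by using $\psi(x+\eta,\alpha)$ with $\eta>0$. The proof in Appendix~\ref{app:lorenz} applies with or without this shift.

\paragraph{Estimated preferences.}
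Theorem~2 of \cite{do2021} bounds the welfare lost by ranking with an estimate of $\mu$. In Appendix~\ref{app:regret}, we prove it with one application of the Cauchy-Schwarz inequality and no sorting, and obtain the best constants.

\section{Frank-Wolfe directions via score thresholds}\label{sec:fw}

Let $W(P)=\sum_{i=1}^n\Phi_i(u_i(P))$. At an iterate $P^{(t)}$, the Frank-Wolfe algorithm needs a maximizer of $\langle P\mid\nabla W(P^{(t)})\rangle$ over $\cP$. We only assume that each $\Phi_i$ is differentiable at $u_i(P^{(t)})$.

\begin{theorem}[{\cite[Theorem~1]{do2021}}]\label{thm:main}
Define the scores
\[
\tilde\mu_{ij}=\Phi_i'\big(u_i(P^{(t)})\big)\mu_{ij}+\Phi_j'\big(u_j(P^{(t)})\big)\mu_{ji}.
\]
Let $\tilde P\in\cP$. Suppose that for each user $i$, every $\sigma\in\mathfrak S(\tilde P_i)$ is sorted, meaning that $\sigma(j)<\sigma(j')$ implies $\tilde\mu_{ij}\ge\tilde\mu_{ij'}$. Then $\tilde P\in\argmax_{P\in\cP}\langle P\mid\nabla W(P^{(t)})\rangle$.
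\end{theorem}

Let the \emph{threshold} $\tau_{ir}$ be the $r$-th largest entry of $(\tilde\mu_{ij})_{j\in\cI}$, counted with multiplicity. Let $F_{ijr}=\sum_{k\le r}P_{ijk}$ be the probability that $j$ is in the top $r$ of user $i$, and define $\tilde F$ from $\tilde P$ in the same way. The proof is the identity
\begin{equation}\label{eq:identity}
\boxed{\;\langle\tilde P-P\mid\nabla W(P^{(t)})\rangle
=\sum_{i\in\cN}\sum_{j\in\cI}\sum_{r=1}^m(v_r-v_{r+1})\,(\tilde\mu_{ij}-\tau_{ir})\,(\tilde F_{ijr}-F_{ijr})\;}
\end{equation}
in which the first factor is non-negative and the other two never have opposite signs. Reading off when the terms vanish gives all the maximizers.

\begin{corollary}\label{cor:all}
A tensor $P\in\cP$ maximizes $\langle P\mid\nabla W(P^{(t)})\rangle$ if and only if, for all users $i$, items $j$ and ranks $r$ with $v_r>v_{r+1}$,
\begin{equation}\label{eq:threshold}
\tilde\mu_{ij}>\tau_{ir}\implies F_{ijr}=1
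\qquad\text{and}\qquad
\tilde\mu_{ij}<\tau_{ir}\implies F_{ijr}=0.
\end{equation}
In particular:
\begin{enumerate}
\item If $v_{K+1}=0$, it suffices that every ranking in each support starts with $K$ highest-scoring items, in non-increasing order of score.
\item If $v_1>\dots>v_m$, every maximizer has only sorted rankings in its supports.
\end{enumerate}
\end{corollary}

The argument works for arbitrary real scores, so these two cases recover both parts of \cite[Lemma~3]{do2021}.

\section{Comparison to rearrangement-based proofs}\label{sec:comparison}

\paragraph{Proofs through permutations.}
Written out in full, the proof in \cite{do2021} reduces both tensors to permutations and then needs a proof of the rearrangement inequality, usually by successive exchanges. Identity~\eqref{eq:identity} replaces these steps. It involves no exchange or induction, and the only facts it uses about the competitor are $0\le F_{ijr}\le1$ and $\sum_jF_{ijr}=r$.

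\paragraph{Proofs through summation by parts.}
The shortest alternative we know starts from the inequality $a^\top Qv\le\sum_ka_kv_k$, for bistochastic $Q$ and non-increasing non-negative $a$ and $v$ \cite{fan,mirsky}. One relabels the items of each user by score. One then proves the inequality, either by summing by parts in both $a$ and $v$, or by showing that $v$ majorizes $Qv$ and summing by parts in $a$ \cite{moa}. Finally, one checks that the possibly randomized $\tilde P$ attains the bound.

Our proof is a close relative, and the saving over this route is modest. It telescopes once and does not relabel. It never computes the optimal value, so the upper bound and its attainment become one sign check. Ties need no treatment, because an item tied with the threshold contributes zero.

\section{Related work}\label{sec:related}

Fair exposure through stochastic rankings was formulated by Singh and Joachims \cite{sj}. Kletti et al.~\cite{kletti} describe the feasible exposure vectors by majorization. Theorem~\ref{thm:main} has been reused for generalized Gini welfare \cite[Proposition~6]{gini}, online ranking \cite[Proposition~1]{online} and learning to rank \cite{dinh}. These works refer to \cite{do2021} or to the rearrangement inequality for its proof.

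The tools we use are classical. For one user and one cutoff, \eqref{eq:identity} is the usual proof of the Neyman-Pearson lemma \cite{np}. The same threshold underlies the variational formula for the sum of the $r$ largest entries of a vector \cite{ot}, and a standard proof that $v$ majorizes $Qv$ \cite{moa}. For Proposition~\ref{prop:lorenz}, Do et al.\ cite the monotonicity of concave welfare under Lorenz dominance \cite{shorrocks}. We replace the citation by the known tangent-line proof of the Tomi\'c-Weyl inequality (see \cite{moa} for that inequality), and claim no novelty for it.

Our proof of the excess risk bound keeps the opening decomposition and the tangent bounds of \cite{do2021}. It drops their reduction to sorted rankings and estimates the two error terms together. Cossock and Zhang \cite{cz} proved a bound of this form for one user with linear welfare.

\section{Conclusion}

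The optimality of sorting for two-sided welfare follows from one identity with non-negative terms, and the excess risk bound becomes sharp once sorting is removed from its proof. These simplifications reorganize classical ideas rather than introduce a new technique. They rely on the position-based model, and do not address exposure that depends on which items are ranked higher.

\appendix

\section{Outline of the appendices}

\begin{itemize}
\item Appendix~\ref{app:fw} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:all}. It does not depend on the other appendices.
\item Appendix~\ref{app:welfare} proves Proposition~\ref{prop:lorenz} and the sharp excess risk bound.
\item Appendix~\ref{app:bistochastic} treats ranking tensors that are given only as bistochastic matrices.
\end{itemize}

\section{The threshold identity}\label{app:fw}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

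\begin{proof}
Let $P\in\cP$. The utilities \eqref{eq:utility} are linear in $P$, and $v_k=\sum_{r=k}^m(v_r-v_{r+1})$. Hence
\[
\langle P\mid\nabla W(P^{(t)})\rangle
=\sum_{i=1}^n\Phi_i'\big(u_i(P^{(t)})\big)\,u_i(P)
=\sum_{i,j}\tilde\mu_{ij}P_{ij}v
=\sum_{i,j,r}(v_r-v_{r+1})\,\tilde\mu_{ij}F_{ijr}.
\]
Subtract this from the same formula for $\tilde P$. Since $\sum_j(\tilde F_{ijr}-F_{ijr})=r-r=0$, we may replace $\tilde\mu_{ij}$ by $\tilde\mu_{ij}-\tau_{ir}$ in the difference, which gives \eqref{eq:identity}.

A sorted ranking has score $\tau_{ir}$ at rank $r$. So $\tilde F_{ijr}=1\ge F_{ijr}$ if $\tilde\mu_{ij}>\tau_{ir}$, and $\tilde F_{ijr}=0\le F_{ijr}$ if $\tilde\mu_{ij}<\tau_{ir}$. Every term of \eqref{eq:identity} is therefore non-negative.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:all}}

\begin{proof}
Let $\tilde P$ give each user a sorted ranking. Then $P$ is optimal exactly when every term of \eqref{eq:identity} is zero, which is the stated condition.

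In case 1, only cutoffs $r\le K$ matter. For these, the top $r$ contains all items above $\tau_{ir}$ and none below, so \eqref{eq:threshold} holds.

In case 2, let $P$ be optimal, $\sigma\in\mathfrak S(P_i)$ and $r=\sigma(j)<\sigma(j')$. Then $F_{ijr}>0$ and $F_{ij'r}<1$, so \eqref{eq:threshold} gives $\tilde\mu_{ij}\ge\tau_{ir}\ge\tilde\mu_{ij'}$.
\end{proof}

\section{More on welfare maximizers}\label{app:welfare}

\subsection{Proof of Proposition~\ref{prop:lorenz}}\label{app:lorenz}

\begin{proof}
Let $f=\psi(\cdot+\eta,\alpha)$ with $\alpha<1$ and $\eta\ge0$. Take $x,y\in\mathbb R_+^d$ sorted in non-decreasing order, such that $f(x_k)$ is finite and $D_k=\sum_{l\le k}(y_l-x_l)\ge0$ for all $k$. If $y_k=0$, then $D_k\ge0$ forces the first $k$ entries of both vectors to be zero. After deleting such entries, we may assume that all $y_k$ are positive.

The slopes $c_k=f'(y_k)$ are positive and non-increasing. With $c_{d+1}=0$, concavity gives
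\[
\sum_k\big(f(y_k)-f(x_k)\big)\ge\sum_kc_k(y_k-x_k)=\sum_k(c_k-c_{k+1})D_k\ge0 .
\]
By strict concavity, the first inequality is strict unless $x=y$. Apply this to the users and to the items. A tensor that weakly dominates a maximizer on both sides, and strictly on one, would have strictly larger welfare, which is impossible.
\end{proof}

\subsection{A sharp bound for estimated preferences}\label{app:regret}

Let $\hat\mu\in\mathbb R_+^{n\times n}$ estimate $\mu$ on $\cN\times\cI$ and agree with it elsewhere. Let $\hat u$ be the utility \eqref{eq:utility} computed with $\hat\mu$. Set $\kappa=1$ in one-sided recommendation and $\kappa=2$ in reciprocal recommendation.

\begin{theorem}\label{thm:regret}
Let $\alpha\le1$ and $\theta=(\frac12,\alpha,\alpha)$. Let $P^*$ maximize $W_\theta(u(P))$ and let $\hat P$ maximize $W_\theta(\hat u(P))$ over $\cP$. Suppose that the numbers $a_i=\psi'(\hat u_i(P^*),\alpha)$ and $b_i=\psi'(u_i(\hat P),\alpha)$, $i\in[n]$, are all at most $B<\infty$. Then
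\[
W_\theta(u(P^*))-W_\theta(u(\hat P))\le\frac{\kappa^2}{\sqrt2}\,B\sqrt{|\cN|}\,\|v\|_2\,\|\mu-\hat\mu\|_F .
\]
In both settings, equality holds in an example with $\alpha=1$ and $\hat\mu\ne\mu$.
\end{theorem}

Theorem~2 of \cite{do2021} is the same inequality with the larger factor $4\sqrt n$ in place of $\kappa^2\sqrt{|\cN|/2}$.

\begin{proof}
Let $E(P)$ be the $\cN\times\cI$ matrix with entries $(P_{ij}+P_{ji})v$. For each user, convexity of the square gives $\sum_j(P_{ij}v)^2\le\sum_{j,k}P_{ijk}v_k^2=\|v\|_2^2$. The term $P_{ji}v$ vanishes in the one-sided case and is the transpose in the reciprocal case, so $\|E(P)\|_F\le\kappa\sqrt{|\cN|}\,\|v\|_2$.

Put $X_{ij}=a_iE(P^*)_{ij}$ and $Y_{ij}=b_iE(\hat P)_{ij}$, and note that $W_\theta(u)=\frac\kappa2\sum_{i=1}^n\psi(u_i,\alpha)$. The four welfare values below are finite because $B<\infty$ and $P^*,\hat P$ are maximizers. By the optimality of $\hat P$ and then by concavity,
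\begin{align*}
W_\theta(u(P^*))-W_\theta(u(\hat P))
&\le\big[W_\theta(u(P^*))-W_\theta(\hat u(P^*))\big]+\big[W_\theta(\hat u(\hat P))-W_\theta(u(\hat P))\big]\\
&\le\frac\kappa2\sum_{(i,j)\in\cN\times\cI}(\mu_{ij}-\hat\mu_{ij})(X_{ij}-Y_{ij}).
\end{align*}
Since $X$ and $Y$ are non-negative, $\|X-Y\|_F^2\le\|X\|_F^2+\|Y\|_F^2\le2\kappa^2B^2|\cN|\,\|v\|_2^2$. The Cauchy-Schwarz inequality gives the bound.

For equality, take $\alpha=B=1$, $v=(1,0,\dots,0)$ and all $\hat\mu_{ij}=1$. Every tensor is then a valid choice of $\hat P$.
\begin{itemize}
\item \emph{One-sided case.} One user values two items at $2$ and $0$. Showing the second item loses welfare $1$, and the bound is $\frac1{\sqrt2}\cdot\sqrt2=1$.
\item \emph{Reciprocal case.} Four users have symmetric values, equal to $2$ on the pairs $\{1,2\},\{3,4\}$, to $0$ on $\{1,3\},\{2,4\}$, and to $1$ elsewhere. Recommending along the first two pairs gives welfare $16$, and along the last two gives $0$. The bound is $2\sqrt2\cdot2\cdot\sqrt8=16$.\qedhere
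\end{itemize}
\end{proof}

\section{Ranking tensors given as bistochastic matrices}\label{app:bistochastic}

In Section~\ref{sec:model}, as in \cite[Section~2.1]{do2021}, a ranking tensor comes from random rankings. One can instead require only that each $P_i$ be bistochastic, that is, non-negative with unit row and column sums. The two definitions agree by Birkhoff's theorem \cite{birkhoff}. To cover the second one without citing that theorem, we include the following classical fact \cite{konig,birkhoff}, with the standard alternating-cycle proof.

\begin{lemma}\label{lem:support}
If $Q$ is bistochastic and $Q_{jk}>0$, there is a permutation $\sigma$ with $\sigma(j)=k$ and $Q_{l\sigma(l)}>0$ for all $l$.
\end{lemma}

\begin{proof}
The bistochastic matrices that vanish wherever $Q$ does form a compact set. Choose $R$ in it to maximize $R_{jk}$ and, subject to this, $\|R\|_F^2$. Then $R_{jk}\ge Q_{jk}>0$, so it suffices to show that $R$ has no entry in $(0,1)$.

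View such entries as edges between rows and columns. No row or column has exactly one, so if there are any, they contain an even cycle. Let $C$ alternate $+1$ and $-1$ along this cycle and be zero elsewhere. For small $\varepsilon>0$, both $R\pm\varepsilon C$ belong to the set, which forces $C_{jk}=0$. Their average squared norm is $\|R\|_F^2+\varepsilon^2\|C\|_F^2$, contradicting the choice of $R$.
\end{proof}

Under the hypothesis of Theorem~\ref{thm:main}, the lemma shows that $\tilde P_{ijk}>0$ implies $\tilde\mu_{ij}=\tau_{ik}$. Hence $\tilde F_{ijr}=1$ when $\tilde\mu_{ij}>\tau_{ir}$, and $\tilde F_{ijr}=0$ when $\tilde\mu_{ij}<\tau_{ir}$. The rest of Appendix~\ref{app:main} uses only non-negativity and row and column sums, so it applies unchanged.

Under this definition, every proof of the theorem must contain or cite such a matching argument. Indeed, a bistochastic matrix with no permutation in its support would satisfy the hypothesis for all scores. It would then be optimal for $v=(1,0,\dots,0)$ even when an item that it places first with positive probability has the strictly lowest score, which is false. The theorem thus implies K\H{o}nig's result that every bistochastic matrix has a permutation in its support.

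\end{document}
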